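\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Proof That Finite Sample Dynamic Watermarking Tests Raise Finitely Many False Alarms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic watermarking lets a controller decide when to abandon a sensor that may be under attack. For linear time-invariant (LTI) systems with a stable observer and bounded, independent, zero mean disturbances and watermark, Hespanhol, Porter, Vasudevan, and Aswani proposed a switching rule of this kind. Their main theorem states that, when there is no attack, the rule almost surely raises only finitely many false alarms. Their argument uses matrix concentration inequalities based on exchangeable pairs. In this paper, we give a short and self-contained proof that needs only one scalar inequality. The test matrix is an exact weighted sum of martingales, one for each pair of time lags, and convexity gives a tail bound for the sum. The proof shows that the conclusion holds for every positive multiple of the original threshold, and it bounds the probability of a late false alarm.
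\end{abstract}

\begin{IEEEkeywords}
Dynamic watermarking, sensor switching, false alarms, martingales
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{controller} for a cyber-physical system cannot always trust its measurements. \emph{Dynamic watermarking} addresses this by adding a secret random signal to the input and checking that the measurements respond as they should. The idea was used against replay attacks in \cite{mo}, and asymptotic tests for broader classes of attacks and systems were developed in \cite{sk,general}. When such a test drives a switch to a less accurate backup sensor, each false alarm costs performance, and one wants the false alarms to stop eventually.

\subsection{Finite Sample Results for Dynamic Watermarking}

The work in \cite{source} gives a guarantee of this type for LTI systems with bounded noise, and we refer throughout to its arXiv version. It forms the empirical covariance $\Phi_N^{(1)}$ of an observer residual, centered at its mean, and the empirical correlation $\Phi_N^{(2)}$ of that residual with the watermark. Their norms are compared with
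\begin{equation}\label{eq:threshold}
t_N=\sqrt{(1+\rho)S\log N/N}.
\end{equation}
The main result \cite[Theorem 5]{source} says that, under no attack, the threshold is almost surely exceeded only finitely often. It assumes that $\rho>0$ and that $S$ dominates the constants of three concentration inequalities.

The proof there treats each block of the test matrix separately. It uses a matrix Hoeffding inequality and a matrix bounded differences inequality from \cite{mackey}, together with dilations and a symmetrization lemma. The last of these, \cite[Lemma 1]{source}, asserts that $\E\operatorname{tr}e^{\sum X_i}\le\E\operatorname{tr}e^{2\sum\epsilon_iX_i}$ for centered $X_i$ and independent random signs $\epsilon_i$. It is applied to dependent summands, for which it can fail. If $X_1=\dots=X_5$ is a single fair choice of $\pm\theta$, the two sides are $\cosh 5\theta$ and $\cosh^5 2\theta$, and the first is larger for small $\theta\ne0$. The dependence between residuals therefore needs another treatment.

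\subsection{Linear Processes and Martingales}

Sample covariances of stable linear systems are a classical subject. Laws of the iterated logarithm for autocorrelations appear in \cite{heyde}. Limit theorems can also be obtained from an algebraic decomposition of the filter \cite{ps}, from a perturbed Lyapunov equation (see \cite[Lemma 3.9]{nielsen}, which follows Lai and Wei), or from Gordin's martingale approximation as developed in \cite{wu}. The almost sure statement of \cite{source} could be deduced from this theory, for instance by passing to a stationary process and checking the hypotheses of \cite[Theorem 2]{wu}. That route rests on a martingale approximation, an estimate of its remainder, and a martingale law of the iterated logarithm.

The first contribution of this paper is a direct proof that needs none of these steps. We expand the test matrix by time lag, and each term is then exactly a martingale with bounded increments. The tools are not new. The exponential moment bound is due to Hoeffding \cite{hoeffding} and Azuma \cite{azuma}, and the use of convexity to handle dependent sums comes from \cite[Sect.~5]{hoeffding}. The closest results we know are the maximal moment inequalities for processes with summable martingale projections, such as \cite[Theorem 1(iii)]{wu}.

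The second contribution is that the conclusion holds for all $S>0$ and $\rho>-1$, so no constant has to be matched to the threshold. This range includes the value $\rho=-0.98$ used in the experiments of \cite{source}, which its theorem does not cover. We neither use nor reprove the three intermediate inequalities of \cite{source} with their particular constants.

\subsection{Outline}

Sect.~\ref{sec:prelim} proves the scalar inequality, and Sect.~\ref{sec:model} describes the system and the tests. Sect.~\ref{sec:matrix} bounds the test matrix, and Sect.~\ref{sec:tests} deduces the main theorem.

\section{Preliminaries}\label{sec:prelim}

This section fixes notation and proves our only probabilistic estimate.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix. The latter is at most the sum of the absolute values of the entries, and it is at least the norm of any submatrix. The identity matrix is $\mathbb{I}$, and logarithms are natural.

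\subsection{A Scalar Concentration Inequality}

We use Doob's inequality \cite[Ch.~14]{williams}: a nonnegative, square integrable submartingale $U_n$ satisfies $\E\max_{n\le N}U_n^2\le4\E U_N^2$.

\begin{lemma}\label{lem:sum}
Let $(M_n^\nu)_{n\ge0}$ be countably many real martingales, indexed by $\nu$, each with respect to its own filtration. Suppose $M_0^\nu=0$ and $|M_{n+1}^\nu-M_n^\nu|\le b_\nu$, where the $b_\nu$ are constants with $0<b=\sum_\nu b_\nu<\infty$. Then for all $N\ge1$ and $x>0$,
\begin{equation}
\mathrm{P}\Big(\max_{n\le N}\sum_\nu|M_n^\nu|\ge x\Big)\le8e^{-x^2/(2Nb^2)}.
\end{equation}
\end{lemma}

\begin{proof}
Discard the indices with $b_\nu=0$, and let $Z_\nu=\max_{n\le N}|M_n^\nu|/b_\nu$. For real $\lambda$ and $|d|\le1$, convexity gives
\[
e^{\lambda d}\le\cosh\lambda+d\sinh\lambda\le e^{\lambda^2/2}+d\sinh\lambda.
\]
Conditioning on the past one step at a time yields $\E e^{\lambda M_N^\nu/b_\nu}\le e^{N\lambda^2/2}$. Applying Doob's inequality to the two submartingales $e^{\pm\lambda M_n^\nu/(2b_\nu)}$ and adding, we get
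\begin{equation}\label{eq:mgf}
\E e^{\lambda Z_\nu}\le8e^{N\lambda^2/2}\qquad(\lambda>0).
\end{equation}
By Jensen's inequality, the weighted average $Z=\sum_\nu(b_\nu/b)Z_\nu$ also satisfies (\ref{eq:mgf}). The maximum in the lemma is at most $bZ$, so Markov's inequality with $\lambda=x/(Nb)$ finishes the proof.
\end{proof}

The martingales in this lemma may depend on one another in any way.

\section{LTI System with Switching}\label{sec:model}

We now recall the setting of \cite{source}.

\subsection{LTI Formulation}

The plant and its vulnerable sensor are
\begin{equation}
x_{n+1}=Ax_n+Bu_n+w_n,\quad y_n=Cx_n+z_n+v_n,
\end{equation}
with $x_n\in\mathbb{R}^p$, $u_n\in\mathbb{R}^q$, $y_n\in\mathbb{R}^m$, and attack $v_n$. The input is $u_n=Kx_n'+e_n$, where $e_n$ is the watermark. The estimate $x_n'$ comes from an observer that reads the vulnerable sensor when $\alpha_n=1$ and a protected sensor when $\alpha_n=0$. The sequences $w$, $z$, $e$ are mutually independent. Each is i.i.d.\ with zero mean, and their terms are bounded in norm by positive constants $K_w$, $K_z$, $K_e$, respectively.

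The tests use a second observer, which always reads $y_n$:
\begin{equation}
\hat x_{n+1}=A\hat x_n+Bu_n+L(C\hat x_n-y_n).
\end{equation}
Here $F=A+LC$ is Schur stable. When $v_n\equiv0$, the error $\delta_n=\hat x_n-x_n$ obeys
\begin{equation}\label{eq:error}
\delta_{n+1}=F\delta_n-w_n-Lz_n,
\end{equation}
whatever the switching signal is. As in \cite{source}, we take $\delta_0=0$.\footnote{Recursion (\ref{eq:error}) is equation (27) of \cite{source}, on which its Theorem 5 is based. Equation (26) there writes the observer's input as $K\hat x_n+e_n$. This must be read as the input applied to the plant for (27) to hold after a switch.}

\subsection{Test Matrices and Switching Rule}

Fix a delay $k'\ge0$; its value plays no role below. Watermarks with negative index may be taken to be zero or further i.i.d.\ samples. Define
\begin{equation}
\psi_n=\begin{bmatrix}C\hat x_n-y_n\\ e_{n-k'-1}\end{bmatrix},\quad
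\Phi_N=\frac1N\sum_{n=0}^{N-1}\big(\psi_n\psi_n^\top-\E\psi_n\psi_n^\top\big),
\end{equation}
with the expectation computed under no attack. The test matrices $\Phi_N^{(1)}$ and $\Phi_N^{(2)}$ are the upper left $m\times m$ block and the upper right $m\times q$ block of $\Phi_N$. The second block needs no centering, since under no attack the residual $C\hat x_n-y_n=C\delta_n-z_n$ is independent of the watermark. The false alarm event is
\begin{equation}
E_N=\big\{\norm{\Phi_N^{(1)}}>t_N\big\}\cup\big\{\norm{\Phi_N^{(2)}}>t_N\big\}.
\end{equation}

The rule sets $\alpha_N=0$ whenever either norm reaches $t_N$. It returns to $\alpha_N=1$ once both norms are below $t_N$ and the protected sensor has been in use for a fixed dwell time $\tau$. Otherwise it keeps the current sensor.\footnote{This is the rule as described in the text of \cite{source}. Its displayed version has the inequalities reversed. The event $E_N$ is the same in both readings, and (\ref{eq:late}) shows that both switch only finitely often.}

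\section{A Matrix Inequality for General LTI Systems}\label{sec:matrix}

We first write the test vector in terms of independent inputs. Let
\[
\xi_n=\begin{bmatrix}w_n^\top&z_n^\top&e_{n-k'-1}^\top\end{bmatrix}^\top
\]
for $n\ge0$, and let $\xi_n=0$ for $n<0$. These vectors are independent and have zero mean. They have dimension $r=p+m+q$ and norm at most $\kappa=K_w+K_z+K_e$. Under no attack, solving (\ref{eq:error}) gives
\begin{equation}\label{eq:filter}
\psi_n=\sum_{i\ge0}G_i\xi_{n-i},
\end{equation}
where, for $i\ge1$,
\[
G_0=\begin{bmatrix}0&-\mathbb{I}&0\\0&0&\mathbb{I}\end{bmatrix},\quad
G_i=-\begin{bmatrix}CF^{i-1}&CF^{i-1}L&0\\0&0&0\end{bmatrix}.
\]
Because $F$ is Schur stable, $g=\sum_i\norm{G_i}$ is finite. We set $b=2r^2\kappa^2g^2$.

\begin{theorem}\label{thm:max}
For the system of Sect.~\ref{sec:model} with $v_n\equiv0$, and for all $N\ge1$ and $x>0$,
\begin{equation}
\mathrm{P}\Big(\max_{1\le n\le N}n\norm{\Phi_n}\ge x\Big)\le8e^{-x^2/(2Nb^2)}.
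\end{equation}
\end{theorem}

\begin{proof}
For lags $i,j\ge0$, define
\[
D_n^{ij}=\xi_{n-i}\xi_{n-j}^\top-\E\,\xi_{n-i}\xi_{n-j}^\top,\qquad
M_N^{ij}=\sum_{n=0}^{N-1}D_n^{ij}.
\]
Substituting (\ref{eq:filter}) into the definition of $\Phi_N$ gives
\begin{equation}\label{eq:key}
N\Phi_N=\sum_{i,j\ge0}G_iM_N^{ij}G_j^\top,
\end{equation}
in which only the terms with $i,j<N$ can be nonzero.

Each $M^{ij}$ is a martingale. To see this, let $\mathcal{F}_n=\sigma(\xi_t:t\le n)$ and $h=\min\{i,j\}$. Then $D_n^{ij}$ is $\mathcal{F}_{n-h}$-measurable, and its conditional mean given $\mathcal{F}_{n-h-1}$ is zero. Indeed, if $i=j$, it is centered and independent of $\mathcal{F}_{n-h-1}$. If $i\ne j$, it is a product whose older factor is $\mathcal{F}_{n-h-1}$-measurable and whose newer factor is centered and independent of $\mathcal{F}_{n-h-1}$.

By (\ref{eq:key}),
\[
N\norm{\Phi_N}\le\sum_{i,j\ge0}\ \sum_{a,c=1}^r\norm{G_i}\norm{G_j}\,\big|(M_N^{ij})_{ac}\big|.
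\]
The real martingale $\norm{G_i}\norm{G_j}(M^{ij})_{ac}$ has increments bounded by $2\kappa^2\norm{G_i}\norm{G_j}$. These bounds sum to $b$ over $(i,j,a,c)$, so Lemma~\ref{lem:sum} applies.
\end{proof}

\section{Finite Sample Tests for General LTI Systems}\label{sec:tests}

We can now prove the main theorem. It contains \cite[Theorem 5]{source}, which is the case where $\rho>0$ and $S$ is sufficiently large.

\begin{theorem}\label{thm:main}
Consider the system of Sect.~\ref{sec:model} with $v_n\equiv0$. Let $t_N$ be given by (\ref{eq:threshold}) with any $S>0$ and $\rho>-1$, and put $\gamma=(1+\rho)S/(4b^2)$. Then for every integer $k\ge1$,
\begin{equation}\label{eq:late}
\mathrm{P}\big(\norm{\Phi_N}\ge t_N\text{ for some }N\ge2^k\big)\le\frac{8\cdot2^{-\gamma k}}{1-2^{-\gamma}}.
\end{equation}
Consequently,
\begin{equation}
\mathrm{P}\Big(\limsup_{N\to\infty}E_N\Big)=0.
\end{equation}
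Almost surely, the rule switches only finitely many times and $\alpha_N=1$ for all large $N$.
\end{theorem}

\begin{proof}
Let $\ell\ge1$. If $\norm{\Phi_N}\ge t_N$ for some $N$ with $2^\ell\le N<2^{\ell+1}$, then
\[
\max_{1\le n\le2^{\ell+1}}n\norm{\Phi_n}\ge\sqrt{(1+\rho)S\,2^\ell\,\ell\log2}.
\]
By Theorem~\ref{thm:max}, this event has probability at most $8\cdot2^{-\gamma\ell}$. Summing over $\ell\ge k$ proves (\ref{eq:late}).

Letting $k\to\infty$ shows that, almost surely, $\norm{\Phi_N}<t_N$ for all large $N$. The same then holds for the submatrices $\Phi_N^{(1)}$ and $\Phi_N^{(2)}$, so only finitely many $E_N$ occur. Once both norms stay below the threshold, the rule selects $\alpha=1$ within $\tau$ steps and never leaves it.
\end{proof}

The threshold constant affects only the rate $\gamma$ in (\ref{eq:late}). The reason is that Theorem~\ref{thm:max} controls a whole dyadic block of times at once, so the probabilities to be summed form a geometric series for every $\gamma>0$. A union bound over individual times, as used in \cite{source}, converges only when the threshold is large enough compared with the concentration constants.

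The theorem also covers separate values of $(1+\rho)S$ for the two tests, as in the experiments of \cite{source}: apply it with the smaller one. We have not optimized $b$, so (\ref{eq:late}) may be very conservative as a numerical bound.

\section{Conclusion}

For LTI systems with a stable observer and bounded, independent, zero mean noise and watermark, we proved that the switching rule of \cite{source} almost surely raises finitely many false alarms under no attack, for any positive threshold constant. The proof consists of the identity (\ref{eq:key}), one scalar inequality, and a geometric series. It would be useful to replace the noise bounds in $b$ by variances, since this could make (\ref{eq:late}) sharp enough to guide the choice of threshold.

\end{document}
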